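# A Sharp Golden-Ratio Threshold for Bilinear Fixed-Rank Regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix of known rank $r$ can be estimated by optimising over factors with $k>r$ columns and penalising the surplus. The fixed-rank regulariser of Valtonen Örnhag, Olsson and Heyden does this without shrinking bias. Its guarantees, however, only concern minimisers that leave the extra columns unused. For the unregularised and nuclear norm formulations, it is now known that extra columns can create false minima.

We ask whether this also happens for the fixed-rank regulariser, and how much the extra columns gain. For exact data and every $k\ge 2r$, we show that all local minimisers in SVD form are global if the restricted isometry constant satisfies $\delta_{3r}<(\sqrt5-1)/2$. The constant is sharp for every such $k$, and the order $3r$ cannot be replaced by $2r$. With noise the error bound is independent of $k$, and for moderate noise every such minimiser solves the rank-constrained problem exactly. Reducing the weight of the regulariser gives sharp thresholds arbitrarily close to one.

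## 1 Introduction

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ be linear, with $r\le m\le n$, and consider

$$\min_{\operatorname{rank}(X)\le r} f(X),\qquad f(X)=\|\mathcal A(X)-b\|^2. \tag{1}$$

Valtonen Örnhag, Olsson and Heyden [14] write $X=BC^T$ with $k>r$ columns and penalise the *pseudo-singular values* $\gamma_i(B,C)=(\|B_i\|^2+\|C_i\|^2)/2$. Their penalty is the symmetric function given, for $\gamma_1\ge\dots\ge\gamma_k\ge0$, by

$$\rho(\gamma)=\max_{z_1\ge\dots\ge z_k\ge0}\Big(\sum_{i>r}z_i^2-\sum_i(z_i-\gamma_i)^2\Big). \tag{2}$$

We study their objective with a weight $\mu>0$, together with the matrix relaxation [7, 10] from which it is derived:

$$\mathcal F(B,C)=\mu\rho(\gamma(B,C))+f(BC^T),\qquad \mathcal N(X)=\mu\rho(\sigma(X))+f(X). \tag{3}$$

The choice in [14] is $\mu=1$. We say that $(B,C)$ is in *SVD form* if $B=U\sqrt\Sigma$ and $C=V\sqrt\Sigma$, padded with zero columns, for an SVD $BC^T=U\Sigma V^T$. The theory of [14] concerns such points, and its algorithm restores this form in every iteration.

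The optimality result of [14] is a test applied after the fact. A local minimiser with only $r$ non-zero columns solves (1) if a certain singular value gap is large enough. The benefit of the extra columns is illustrated by a $2\times2$ example. This leaves a natural question: *can the extra columns themselves create false minima, and if not, exactly how much do they gain?*

We answer it under the restricted isometry property (RIP). Throughout, $\delta_q$ is the least constant such that

$$(1-\delta_q)\|E\|_F^2\le\|\mathcal A(E)\|^2\le(1+\delta_q)\|E\|_F^2\quad\text{whenever }\operatorname{rank}(E)\le q.$$

## 2 Related Work

The penalty $\rho(\sigma(X))$ comes from a convex envelope computed in [1, 7]. Olsson *et al.* [10] and Carlsson *et al.* [4] give conditions under which $\mathcal N$ has only one stationary point of rank at most $r$. Local minimisers of higher rank are excluded in [4] by assuming $\|\mathcal A\|<1$. This is incompatible with strong compression, since comparing the trace and rank of $\mathcal A^*\mathcal A$ gives $\|\mathcal A\|^2\ge(1-\delta_1)mn/p$.

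The closest landscape results are those of Zhang [15] and McRae and Zhang [8]. For the unregularised and the nuclear norm regularised factorisations, they prove recovery at all second-order critical points when

$$\delta_{k+r}<\frac1{1+\sqrt{r/k}}. \tag{4}$$

Both the constant and the order $k+r$ are sharp [8]. In particular, extra columns can create false minima even when $\delta_{2r}$ is arbitrarily small, and nuclear norm regularisation does not relax (4).

Convex nuclear norm minimisation succeeds when $\delta_{tr}<\sqrt{1-1/t}$, for $t\ge4/3$ [3]. Axiotis and Sviridenko [2] showed that a regulariser adapted during the iterations can reduce the rank needed by local search. The condition $\delta_{3r}<(\sqrt5-1)/2$ was obtained by Zhao and Luo [16] for iterative hard thresholding of sparse vectors. For $\mu=1$, the rank-$r$ stationary points of $\mathcal N$ are fixed points of the matrix version of that iteration, so the constant is to be expected for them. The difficulty here lies with points of rank between $r$ and $k$, whose rank may far exceed the order of the RIP.

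Our contributions are:

- A recovery guarantee for all local minimisers of $\mathcal F$ in SVD form, and all local minimisers of $\mathcal N$, under a RIP of order independent of $k$.
- A threshold that exceeds (4) at every order from $3r$ upwards.
- Examples showing that the threshold is exact and that the order is optimal up to a factor of four.

## 3 The Bilinear Regulariser

### 3.1 A Scalar Formula

We begin with some properties of $\rho$. The formula below is a version of those in [1, 7], and inequalities of type (iii) appear in [12]. Put $\varphi_a(t)=a^2-(a-t)_+^2$ and, for $\gamma$ sorted in descending order,

$$s(\gamma)=\min_{0\le l<r}\frac1{r-l}\sum_{i>l}\gamma_i .$$

The function $s$ is Lipschitz, and $s(\gamma)\ge\gamma_r$, with equality if $\gamma_{r+1}=0$.

**Lemma 1.** *Let $s=s(\gamma)$. Then:*

*(i) $\rho(\gamma)=\max_{a\ge0}\big(\sum_i\varphi_a(\gamma_i)-ra^2\big)$. The maximum is attained at $a=s$, and $\sum_i\min(\gamma_i,s)=rs$.*

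*(ii) $\rho(\gamma')\le\rho(\gamma)+2\sum_i(s-\gamma_i)_+(\gamma_i'-\gamma_i)+O(\|\gamma'-\gamma\|^2)$.*

*(iii) $\mathcal F(B,C)\ge\mathcal N(BC^T)$, with equality in SVD form.*

*Proof.* Fix $z_{r+1}=a$ in (2). The optimal remaining entries are $z_i=a$ for $i>r$ and $z_i=\max(\gamma_i,a)$ for $i\le r$. The resulting value agrees with the expression in (i) for $a\ge\gamma_r$, and both are non-decreasing on $[0,\gamma_r]$. Hence their maxima agree.

The expression in (i) has derivative $2(\sum_i\min(\gamma_i,a)-ra)$. Since $\sum_i\min(\gamma_i,a)=\min_l(la+\sum_{i>l}\gamma_i)$, this derivative is non-negative exactly for $a\le s$, and it vanishes at $s$. This proves (i).

For (ii), use $a=s(\gamma')$ in (i) for both $\gamma$ and $\gamma'$. Concavity of $\varphi_a$ gives $\rho(\gamma')-\rho(\gamma)\le2\sum_i(a-\gamma_i)_+(\gamma'_i-\gamma_i)$, and $|a-s|=O(\|\gamma'-\gamma\|)$.

By [13, Theorem 1], $\sum_i\varphi(\sigma_i(BC^T))\le\sum_i\varphi(\gamma_i(B,C))$ for every concave non-decreasing $\varphi$ with $\varphi(0)=0$. Applying this to each $\varphi_a$ gives (iii). □

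By (iii), if $X$ is a local minimiser of $\mathcal N$, then its SVD form is a local minimiser of $\mathcal F$ for every $k\ge\operatorname{rank}(X)$. A guarantee for $\mathcal F$ that holds for all large $k$ therefore also covers $\mathcal N$.

### 3.2 Local Minimisers in SVD Form

Let $(B,C)$ be a local minimiser of $\mathcal F$ in SVD form. Let $X=BC^T$ have rank $d$ and singular values $x_1\ge x_2\ge\cdots$, padded with zeros. Set

$$s=s(x),\qquad w_i=\mu(s-x_i)_+,\qquad Y=\mathcal A^*(b-\mathcal A(X)).$$

The next lemma adapts a standard argument for unregularised factorisations, see [6].

**Lemma 2.** *There are orthonormal systems $u_1,\dots,u_m$ and $v_1,\dots,v_m$ such that $X=\sum_i x_iu_iv_i^T$ and $Y=\sum_i y_iu_iv_i^T$, where*

$$y_i=w_i\quad(i\le d),\qquad 0\le y_i\le w_k+(1+\delta_2)x_k\quad(i>d).$$

*Proof.* For $i\le d$ the columns are $B_i=\sqrt{x_i}u_i$ and $C_i=\sqrt{x_i}v_i$. Replace the $i$th pair of columns by $\sqrt{x'}u'$ and $\sqrt{x'}v'$, with unit vectors $u',v'$, and let $E$ be the resulting change in $X$. By Lemma 1(ii), $\mathcal F$ changes by at most

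$$2w_i(x'-x_i)-2\langle Y,E\rangle+(1+\delta_2)\|E\|_F^2+O((x'-x_i)^2).$$

For $i\le d$, first-order variations of $x',u',v'$ give $Yv_i=w_iu_i$ and $Y^Tu_i=w_iv_i$. Complete the two systems by an SVD of $Y-\sum_{i\le d}w_iu_iv_i^T$.

Now let $l>d$ and perturb column $k$. If $x_k=0$, taking $E=x'u_lv_l^T$ with $x'\downarrow0$ gives $y_l\le w_k$. If $x_k>0$, keep $x'=x_k$ and take

$$u'=u_k\cos\psi+u_l\sin\psi,\qquad v'=v_k\cos\psi+v_l\sin\psi .$$

Then $\langle Y,E\rangle=x_k(y_l-w_k)\sin^2\psi$ and $\|E\|_F^2=2x_k^2\sin^2\psi$, which gives the stated bound. □

## 4 Optimality Conditions

For $0<\mu\le1$, define

$$\theta=\frac{\sqrt{\mu^2+4}-\mu}{2},\qquad k_0=\Big\lceil\Big(\frac4\mu-2\Big)r\Big\rceil,\qquad q=k_0+r .$$

For the objective of [14] these are $\theta=(\sqrt5-1)/2$, $k_0=2r$ and $q=3r$.

Assume that $b=\mathcal A(X_0)+\xi$ with $\operatorname{rank}(X_0)\le r$, and measure the noise by

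$$\varepsilon=\max\{\langle\xi,\mathcal A(E)\rangle:\operatorname{rank}(E)\le q,\ \|E\|_F=1\}.$$

Thus $\varepsilon\le\sqrt q\,\|\mathcal A^*\xi\|_2$ and $\varepsilon\le\sqrt{1+\delta_q}\,\|\xi\|$.

**Theorem 1.** *Let $0<\mu\le1$ and $\delta_q<\theta$. For every $k\ge k_0$, every local minimiser $(B,C)$ of $\mathcal F$ in SVD form satisfies*

$$\|BC^T-X_0\|_F\le\eta:=\frac{\varepsilon}{\theta-\delta_q}.$$

*In particular, $BC^T=X_0$ if $\xi=0$. The same holds for every local minimiser of $\mathcal N$.*

**Theorem 2.** *Assume in addition that $\sigma_r(X_0)>8\eta/\mu$. Then (1) has a unique solution. Every local minimiser in Theorem 1 represents this solution and is a global minimiser.*

To compare with (4), take any integer $j\ge2r$ and set $\mu=4r/(j+2r)$, so that $k_0=j$. Put $a=\sqrt{r/j}$. Since $1/\theta-\theta=\mu$, the inequality $\theta>1/(1+a)$ reduces to $2a^3-3a+2>0$, which holds for all $a\ge0$. Our hypothesis is thus strictly weaker than (4) for $j$ columns, and it also covers every larger number of columns.

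| Order of RIP | Threshold (4) | Theorem 1 |
|---|---|---|
| $3r$ | $0.586$ for $k=2r$ | $0.618$ for all $k\ge2r$, with $\mu=1$ |
| $7r$ | $0.710$ for $k=6r$ | $0.781$ for all $k\ge6r$, with $\mu=1/2$ |
| $19r$ | $0.809$ for $k=18r$ | $0.905$ for all $k\ge18r$, with $\mu=1/5$ |

The proof has two steps. We first extend the RIP to matrices of high rank, in a weighted norm. We then show that the regulariser supplies weights for which the extension is strong enough to reach $\theta$.

### 4.1 The RIP Beyond Its Order

Keep the notation of Section 3.2 and put $\mathcal M=\mathrm{Id}-\mathcal A^*\mathcal A$. Call the weights $\omega_1,\dots,\omega_d\in(0,1]$ *admissible* if

$$\sum_{i\le d}\frac{2\omega_i}{1+\omega_i}\le k_0 .$$

Let $\mathcal S$ be the vector space of tuples $(a_0,a_1,\dots,a_d)\in\mathbb R\times(\mathbb R^n)^d$. With each tuple we associate a matrix and a Euclidean seminorm,

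$$E=a_0X_0+\sum_{i\le d}u_ia_i^T,\qquad \|E\|_\omega^2=\|E\|_F^2+\sum_{i\le d}\Big(\frac1{\omega_i}-1\Big)\|a_i\|^2 .$$

We denote a tuple by its matrix. The error $H=X-X_0$ always refers to the tuple with $a_0=-1$ and $a_i=x_iv_i$.

**Lemma 3.** *For admissible weights and all $E,T\in\mathcal S$,*

$$|\langle T,\mathcal ME\rangle|\le\delta_q\|T\|_\omega\|E\|_\omega,\qquad |\langle\xi,\mathcal A(E)\rangle|\le\varepsilon\|E\|_\omega .$$

Extending bounds from sparse vectors by random sparsification goes back to Maurey; see [9] and, in a related form, [3]. We use the pairwise rounding scheme of [5, 11], because its increments have rank at most two.

*Proof.* Put $\pi_i=2\omega_i/(1+\omega_i)$ and construct a martingale $\zeta$ in $[0,1]^d$ starting at $\pi$. While two coordinates lie in $(0,1)$, move them by opposite amounts until one reaches $0$ or $1$. Choose between the two directions with the probabilities that make the step have mean zero. If a single fractional coordinate remains, round it with mean zero.

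The process ends after at most $d$ steps at a vector in $\{0,1\}^d$ with at most $\lceil\sum_i\pi_i\rceil\le k_0$ ones.

The matrices $a_0X_0+\sum_i(\zeta_i/\pi_i)u_ia_i^T$ form a martingale starting at $E$. Its increments $D_l$ have rank at most two, and its final value $E'$ has rank at most $q$. Since the $u_i$ are orthonormal,

$$W:=\sum_l\mathbb E\|D_l\|_F^2=\mathbb E\|E'-E\|_F^2=\sum_i\Big(\frac1{\pi_i}-1\Big)\|a_i\|^2 .$$

Consequently $\mathbb E\|E'\|_F^2=\|E\|_F^2+W$ and $\|E\|_\omega^2=\|E\|_F^2+2W$. The martingale property also gives

$$\langle E,\mathcal ME\rangle=\mathbb E\langle E',\mathcal ME'\rangle-\sum_l\mathbb E\langle D_l,\mathcal MD_l\rangle .$$

The RIP applies to every term on the right, so $|\langle E,\mathcal ME\rangle|\le\delta_q\|E\|_\omega^2$. Polarisation yields the first claim. For the second,

$$|\langle\xi,\mathcal A(E)\rangle|=|\mathbb E\langle\xi,\mathcal A(E')\rangle|\le\varepsilon\,\mathbb E\|E'\|_F\le\varepsilon\|E\|_\omega.\qquad\square$$

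### 4.2 A Test Matrix

We use the constants $\beta=1-\theta^2=\mu\theta$, $\bar\mu=2-\mu\ge1$ and $c=\bar\mu/\mu\ge1$, so that $k_0\ge2cr$. Note that $\theta\ge(\sqrt5-1)/2$. The identities

$$1-\theta=\frac{\mu\theta}{1+\theta},\qquad \bar\mu-\theta-\theta^2=\frac{(1-\theta)(\theta^2+\theta-1)}{\theta}$$

then give

$$\mu/3\le1-\theta<\mu/2,\qquad \bar\mu\ge\theta+\theta^2. \tag{5}$$

**Lemma 4.** *If $k\ge k_0$ and $\delta_2\le\theta$, there are admissible weights and $T\in\mathcal S$ such that*

$$\Phi:=2\langle T,H+Y\rangle-\|T\|_\omega^2-\theta^2\|H\|_\omega^2\ge0 .$$

*Proof.* If $s=0$, then $d<r$, and $Y=0$ by Lemma 2. In this case take $\omega_i=1$ and $T=H$.

Otherwise we may assume $s=1$, by homogeneity. Put $t_i=\min(x_i,1)$ and $\tau=t_k$. By Lemma 1(i), $\sum_i t_i=r$. Hence

$$\tau=x_k\le r/k\le1/(2c).$$

*Step 1: the weights.* For $i\le d$, let $\omega_i=\omega_i^0+\Delta_i$, where $\omega_i^0=\min(ct_i,1)$. If $\tau=0$, put $\Delta_i=0$. If $\tau>0$, then $d=k$, and we put

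$$\Delta_i=c^2\tau r\,\frac{1-\omega_i^0}{\sum_{l\le k}(1-\omega_l^0)} .$$

The denominator is at least $k-cr\ge cr$, so $\Delta_i\le c\tau(1-\omega_i^0)$. In both cases,

$$c\tau\le\omega_i\le1,\qquad 0\le\Delta_i\le c^2\tau,\qquad \sum_i\Delta_i=c^2\tau r. \tag{6}$$

The weights are admissible, because

$$\sum_i\frac{2\omega_i}{1+\omega_i}\le\frac{2(cr+c^2\tau r)}{1+c\tau}=2cr\le k_0 .$$

For $i>d$, set $\omega_i=0$ and interpret $x_i^2/\omega_i$ as zero.

*Step 2: reduction to scalars.* Write $X_0=\sum_{i\le m}u_ih_i^T$ and $z_i=x_i+y_i$. In the basis $(u_i)$, the $i$th row of $H+Y$ is $z_iv_i-h_i$. Define $T$ by

$$a_0=-\theta^2,\qquad a_i=\omega_i(z_iv_i-\beta h_i).$$

Completing the square, the contribution of row $i$ to $\Phi$ is

$$\|z_iv_i-h_i\|^2-(1-\omega_i)\|z_iv_i-\beta h_i\|^2-\theta^2\|x_iv_i-h_i\|^2-\theta^2\Big(\frac{x_i^2}{\omega_i}-x_i^2\Big).$$

With $e_i=\theta^2+\beta\omega_i$, this equals

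$$\beta e_i\|h_i\|^2-2(e_iz_i-\theta^2x_i)\langle h_i,v_i\rangle+P_i,\qquad P_i=\omega_iz_i^2-\frac{\theta^2x_i^2}{\omega_i}.$$

The matrix $\sum_i\sqrt{\beta e_i}\,u_ih_i^T$ has rank at most $r$. By the Eckart–Young theorem, there is therefore a set $J$ of $r$ indices such that

$$\Phi\ge\sum_{i\notin J}P_i+\sum_{i\in J}Q_i,\qquad Q_i=P_i-\frac{(e_iz_i-\theta^2x_i)^2}{\beta e_i}. \tag{7}$$

For $i>d$ we have $P_i=0$ and $Q_i=-(\theta/\mu)z_i^2$. For $i\le d$, expansion gives

$$Q_i=-\frac\theta\mu y_i^2-\theta^2x_i^2(1-\omega_i)\Big(\frac1{\omega_i}+\frac{\theta^2}{e_i}\Big). \tag{8}$$

*Step 3: bounds for $i\le d$.* Put $\bar z=\mu+(1-\mu)\tau$. We claim that

$$P_i\ge\beta t_i+\bar z^2\Delta_i,\qquad Q_i\ge-\beta(1-t_i). \tag{9}$$

If $x_i\ge1$, then $\omega_i=1$ and $\Delta_i=y_i=0$. Thus $P_i=\beta x_i^2$ and $Q_i=0$, and (9) holds.

Now let $x_i=t<1$. Then $y_i=\mu(1-t)$ and $z_i=\mu+(1-\mu)t\ge\bar z$. Raising the weight from $\omega_i^0$ to $\omega_i$ increases $P_i$ by at least $\bar z^2\Delta_i$. For the first bound, it is therefore enough to check that the value at $\omega_i^0$ is at least $\beta t$.

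- If $\omega_i^0=ct$, this value is $t(cz_i^2-\theta^2/c)\ge t\mu(\bar\mu-\theta^2/\bar\mu)\ge t\mu\theta$, by (5).
- If $\omega_i^0=1$, it is $(\mu+(1-\mu)t)^2-\theta^2t^2$. This is concave in $t$, since $1-\mu\le\theta$. It is non-negative at $0$ and equals $\beta$ at $1$, so it is at least $\beta t$.

In (8), the first term is $-\beta(1-t)^2$. The second vanishes if $\omega_i=1$. Otherwise $e_i\ge\omega_i\ge ct\ge t$, and by (5) its absolute value is at most

$$\frac{\theta^2(1+\theta^2)}c\,t(1-t)=\beta\,\frac{\theta+\theta^3}{\bar\mu}\,t(1-t)\le\beta t(1-t).$$

This proves (9).

*Step 4: summation.* Put $\ell=1-\mu+\theta$. Lemma 2 gives $0\le z_i\le\mu+\ell\tau$ for $i>d$. Let $\nu$ be the number of indices in $J$ that exceed $d$. By (6), the $\Delta_i$ with $i\notin J$ sum to at least $\nu c^2\tau$. Combining (7), (9) and $\sum_i t_i=r$ gives

$$\Phi\ge\nu\Big(\beta+c^2\tau\bar z^2-\frac\theta\mu(\mu+\ell\tau)^2\Big).$$

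Write $\tau=\mu u$, so that $0\le u\le1/(2\bar\mu)$. The bracket equals $\tau\Gamma$, where

$$\begin{aligned}\Gamma&=\bar\mu^2(1+(1-\mu)u)^2-\theta\ell(2+\ell u)\\&\ge(\bar\mu^2-2\theta\ell)+u\big(2\bar\mu^2(1-\mu)-\theta\ell^2\big).\end{aligned}$$

It remains to show that $\Gamma\ge0$. With $\alpha=1-\theta<0.39$, the relation $\theta^2=1-\mu\theta$ gives

$$\bar\mu^2-2\theta\ell=(\mu-2\alpha)^2+2\alpha(1-2\alpha)>0 .$$

In particular $\theta\ell\le\bar\mu^2/2$. Since $\ell\le2-4\mu/3$ by (5), we obtain

$$\Gamma\ge2\alpha(1-2\alpha)+u\bar\mu^2(3-4\mu)/3 .$$

This is non-negative for $\mu\le3/4$. For $3/4<\mu\le1$, the last term is at least $-(2-\mu)(4\mu-3)/6\ge-1/6$. In this range $1/4\le\alpha<0.39$, so $2\alpha(1-2\alpha)>0.17>1/6$. □

### 4.3 Recovery and Global Optimality

*Proof of Theorem 1.* We have $H+Y=\mathcal MH+\mathcal A^*\xi$. Lemmas 3 and 4 give

$$\theta^2\|H\|_\omega^2\le2\|T\|_\omega(\delta_q\|H\|_\omega+\varepsilon)-\|T\|_\omega^2\le(\delta_q\|H\|_\omega+\varepsilon)^2 .$$

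Hence $\|H\|_F\le\|H\|_\omega\le\eta$. The statement for $\mathcal N$ follows from Lemma 1(iii), taking $k\ge\max(k_0,m)$. □

*Proof of Theorem 2.* Lemma 3 and $\|H\|_\omega\le\eta$ give $\|\mathcal A(H)\|^2\le(1+\delta_q)\eta^2$. Testing $Y$ against rank-one matrices, we find

$$\|Y\|_2\le(1+\delta_q)\eta+\varepsilon=(1+\theta)\eta\le2\eta .$$

Weyl's inequality gives $x_r-x_{r+1}\ge\sigma_r(X_0)-2\eta>6\eta/\mu$. If $x_{r+1}>0$, then Lemma 2 and $s\ge x_r$ would give $\|Y\|_2\ge w_{r+1}>6\eta$, a contradiction. Thus $d=r$, $s=x_r$ and $y_1=\dots=y_r=0$.

Put $a=1-\delta_q$, so that $a\ge\mu/3$ by (5). Then $\|Y\|_2<ax_r$, and $X$ is the unique best rank-$r$ approximation of $X+Y/a$. For any $X'\ne X$ of rank at most $r$, the RIP gives

$$\begin{aligned}f(X')-f(X)&\ge-2\langle Y,X'-X\rangle+a\|X'-X\|_F^2\\&=a\big(\|X'-X-Y/a\|_F^2-\|Y/a\|_F^2\big)>0 .\end{aligned}$$

So $X$ is the unique solution of (1).

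Finally, the function $E\mapsto\mu\rho(\sigma(E))+\|\mathcal A(E)\|^2$ is continuous, homogeneous of degree two and positive for $E\ne0$. Hence $\mathcal N$ is coercive and attains its minimum over the matrices of rank at most $k$. By Lemma 1(iii), the SVD form of a minimiser is a global minimiser of $\mathcal F$. By what we have just proved, it represents $X$. □

## 5 Why the Golden Ratio?

We now show that $\theta$ is the exact threshold, and that the order of the RIP cannot be lowered much. As in the counterexamples of [8, 15], we take $\mathcal A^*\mathcal A$ to be a rank-one perturbation of a multiple of the identity.

**Theorem 3.** *Let $0<\mu\le1$. In each case below, there are an operator $\mathcal A$ and exact data $b=\mathcal A(X_0)$, with $\operatorname{rank}(X_0)=r$, for which $\mathcal N$ has a non-global local minimiser of rank $d$. Its SVD form is a non-global local minimiser of $\mathcal F$ for every $k\ge d$.*

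*(a) For any $\delta\in(\theta,1)$, one can take $d=r$ and have the RIP constants of all orders at most $\delta$.*

*(b) For any integer $j\ge1$ and any $\delta\in(1-\frac1{2j},1)$, one can take $d=2jr$ and have $\delta_{(j+1)r}\le\delta$.*

*Proof.* We use square matrices with diagonal blocks of sizes $d$ and $r$. Put

$$L=1+\delta,\qquad w=\mu(d/r-1),\qquad X=\operatorname{diag}(I_d,0).$$

In both cases we will choose $D=\operatorname{diag}(c_1I_d,-c_2I_r)$ with $\|D\|_F^2\le L$, and an operator satisfying

$$\|\mathcal A(E)\|^2=L\|E\|_F^2-\langle D,E\rangle^2 .$$

We will also choose $X_0$ such that

$$Y=\mathcal A^*\mathcal A(X_0-X)=\operatorname{diag}(wI_d,gI_r),\qquad 0<g<\mu d/r. \tag{10}$$

We first check that (10) makes $X$ a local minimiser. Taking $a=\|X'\|_*/r$ in Lemma 1(i) gives

$$\rho(\sigma(X'))\ge\|X'\|_*^2/r-\|X'\|_F^2,$$

with equality at $X'=X$. Let $E$ have diagonal blocks with traces $e_1$ and $e_2$, and write $\|X+E\|_*=d+e_1+\zeta$. Pairing $X+E$ with $\operatorname{diag}(I_d,\pm I_r)$ shows that $\zeta\ge|e_2|$. Expanding, and using $\|E\|_F^2\ge e_1^2/d$, we obtain

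$$\begin{aligned}\mathcal N(X+E)-\mathcal N(X)&\ge\frac{2\mu d}r\zeta-2ge_2+\frac\mu r(e_1+\zeta)^2+(L-\mu)\|E\|_F^2-(c_1e_1-c_2e_2)^2\\&\ge2\Big(\frac{\mu d}r-g\Big)\zeta+\Big(\frac\mu r+\frac{L-\mu}d-c_1^2\Big)e_1^2-O(\zeta\|E\|_F).\end{aligned}$$

The coefficient of $e_1^2$ is at least $L/d-c_1^2\ge0$, so the right side is non-negative for small $E$. Thus $X$ is a local minimiser. It is not global, since $Y\ne0$ implies $\mathcal N(X)>0=\mathcal N(X_0)$. Lemma 1(iii) transfers both facts to $\mathcal F$.

For (a), take $c_1=c_2=\sqrt{\delta/r}$ and $X_0=\operatorname{diag}(0,\delta^{-1}I_r)$. The eigenvalues of $\mathcal A^*\mathcal A$ are $1\pm\delta$. Condition (10) holds with $w=0$ and

$$g=1/\delta-\delta<1/\theta-\theta=\mu .$$

For (b), put $\kappa=(1+\delta)/(1-\delta)>4j-1$ and $\lambda=\sqrt{j(\kappa-2)}$, so that $\lambda>2j-1$. Define

$$K=\operatorname{diag}(I_d,-\lambda I_r),\qquad D=\sqrt L\,K/\|K\|_F,\qquad g=2jw/\lambda<2j\mu .$$

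Then $\mathcal A(K)=0$, and $Y=\operatorname{diag}(wI_d,gI_r)$ is orthogonal to $K$. Therefore

$$X_0=X+Y/L-(1+w/L)K$$

satisfies (10). Its first block vanishes and its second is a positive multiple of $I_r$, so it has rank $r$.

If $\operatorname{rank}(E)\le(j+1)r$, then $\langle K,E\rangle^2\le r(\lambda^2+j)\|E\|_F^2$. Hence

$$L\|E\|_F^2\ge\|\mathcal A(E)\|^2\ge\frac{Lj}{\lambda^2+2j}\|E\|_F^2=(1-\delta)\|E\|_F^2.\qquad\square$$

By part (a), no number of columns and no order of RIP permits a constant above $\theta$. For $\mu=1$, the false minimum appears as soon as $1/\delta-\delta<1$, which explains the golden ratio.

Part (b) with $j=1$ shows that no constant above $1/2$ is possible at order $2r$. More generally, $j=\lfloor1/\mu\rfloor$ gives $1-\frac1{2j}<\theta$ by (5). Theorem 1 therefore fails at some order larger than $r/\mu$, whereas it holds at order $q\le4r/\mu$.

**The SVD form is necessary.** Let $X=BC^T$ be a rank-$r$ local minimiser of (1), with $r$ columns in each factor. Pad $(tB,C/t)$ with zero columns, where $t>0$ is large. Taking $a=\gamma_r$ in Lemma 1(i) gives

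$$\rho(\gamma)\ge\gamma_r\sum_{i>r}\gamma_i .$$

Near this point, changing the first $r$ columns cannot lower $f$. By convexity of $f$, the remaining columns lower it by at most a constant times $\sum_{i>r}\gamma_i$, with the constant independent of $t$. Since $\gamma_r\to\infty$ as $t\to\infty$, the point is a local minimiser of $\mathcal F$ for large $t$.

Problem (1) can have false minima at every RIP constant above $1/2$ [8]. The gain from $1/2$ to $\theta$ therefore depends on the refactorisation step of [14].

## 6 Conclusions

For the fixed-rank regulariser of [14], doubling the number of columns gives the sharp threshold $\delta_{3r}<(\sqrt5-1)/2$. Further columns neither raise nor lower it. This distinguishes the regulariser from the nuclear norm, for which the required order of RIP grows with the number of columns. The same condition excludes high-rank false minima of the matrix relaxation, with no assumption on $\|\mathcal A\|$.

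These results concern the landscape under the RIP. They give no convergence rates and do not cover missing data patterns that violate the RIP. The thresholds also remain below those of convex nuclear norm minimisation [3]. For $\mu=1$, we have not determined the exact threshold for $r<k<2r$, or for orders of RIP below $3r$.

## References

[1] F. Andersson, M. Carlsson and C. Olsson. Convex envelopes for fixed rank approximation. *Optimization Letters*, 2017.

[2] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274, 2022.

[3] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 2014.

[4] M. Carlsson, D. Gerosa and C. Olsson. An unbiased approach to low rank recovery. arXiv:1909.13363.

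[5] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.

[6] W. Ha, H. Liu and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. arXiv:1812.00404.

[7] V. Larsson and C. Olsson. Convex low rank approximation. *International Journal of Computer Vision*, 2016.

[8] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[9] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.

[10] C. Olsson, M. Carlsson and E. Bylow. A non-convex relaxation for fixed-rank approximation. In *ICCV Workshops*, 2017.

[11] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.

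[12] M. Valtonen Örnhag, J. P. Iglesias and C. Olsson. Bilinear parameterization for non-separable singular value penalties. In *CVPR*, 2021.

[13] M. Valtonen Örnhag, C. Olsson and A. Heyden. Bilinear parameterization for differentiable rank-regularization. arXiv:1811.11088.

[14] M. Valtonen Örnhag, C. Olsson and A. Heyden. Differentiable fixed-rank regularisation using bilinear parameterisation. In *BMVC*, 2019.

[15] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. arXiv:2104.10790.

[16] Y.-B. Zhao and Z.-Q. Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. *Science China Mathematics*, 2023.
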